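\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{\huge New Outer Bounds for Nonlinear Regenerating Codes and Their Application to the Exact Tradeoff for $k=5$ and to the Asymptotic Optimality of Cascade Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal storage-repair tradeoff of $(n,k,d)$ exact-repair regenerating codes is conjectured to be the polygon through the $k$ operating points, or modes, of cascade codes. This is known for linear codes. For arbitrary codes, published converses match the whole polygon only when $d=k$ or $k\le4$. In this work, we derive outer bounds for arbitrary codes from an optimization problem posed at a single helper node. For all $n>d\ge k\ge5$, we prove that three more segments of the polygon are optimal: those starting at modes $1$, $k-3$ and $k-2$. This determines the entire tradeoff for $k=5$. We also prove that mode $3$ is always optimal, so that for $k\le7$ every mode is optimal. On the rest of the polygon we obtain an asymptotically tight bound. Between modes $m-1$ and $m$, the redundancy that cascade codes keep in $k$ nodes is within a factor $1+O(\sqrt{\log m/m})$ of the minimum over all codes, uniformly in $(n,k,d)$. The exact conjecture for $d>k\ge6$ is not settled here.
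\end{abstract}

\section{Introduction}

A regenerating code stores a file of size $M$ on $n$ nodes of capacity $\alpha$. Any $k$ nodes determine the file, and a lost node can be rebuilt by downloading an amount $\beta$ from each of any $d$ others \cite{Dimakis}. When the lost content must be restored exactly, the cut-set bound is not tight \cite{Tian433}, and the main question is to find the true tradeoff between $\alpha$ and $\beta$. The best known inner bound is given by the cascade codes of Elyasi and Mohajer \cite{cascade}; see also \cite{moulin}. It is a polygon whose corners are indexed by a mode $m=1,\ldots,k$, and it was conjectured in \cite{cascade} to be optimal.

General outer bounds were derived analytically in \cite{Duursma,MT,Sasidharan}. Another line of work searches for proofs by linear programming. In this way Chen and Tian \cite{ChenTian} obtained all but one segment of the $(6,5,5)$ tradeoff, guiding the search with inequalities that a conjecturally optimal code meets with equality. Tian later completed that case \cite{Tian655}, and then settled $d=k$ by a conditional copying argument \cite{TianDK}. Mohajer adapted this argument to settle $k=4$ for every $d$ \cite{Mohajer}. Finally, Tian proved the conjecture for \emph{linear} codes and all $(n,k,d)$ \cite{TianLin}.

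The linear proof tensors the repair subspaces of a helper with Vandermonde vectors, an operation that is not available for general random variables. It therefore does not limit what nonlinear codes can gain. To our knowledge, for $d>k\ge5$ the published bounds determine no segment of the polygon other than the last one, which lies on the cut-set bound.

In this work, we measure how often a helper reuses its data in different repairs by an optimization over auxiliary random variables. We prove recursive inequalities for this quantity, and obtain the following results for arbitrary codes.
\begin{itemize}
\item The segments that start at modes $1$, $k-3$ and $k-2$ are optimal for all $n>d\ge k\ge5$, and so is mode $3$ (Theorem~\ref{thm:exact}). Hence the conjecture holds for $k=5$, and every mode is optimal for $k\le7$.
\item A closed-form outer bound holds for all parameters (Theorem~\ref{thm:general}). Between modes $m-1$ and $m$, it shows that cascade codes minimize the redundancy $k\alpha-M$ up to a factor $1+O(\sqrt{\log m/m})$, with an absolute implied constant. The cut-set bound can be off by a factor of about $k/m$ in this quantity.
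\end{itemize}
We do not prove that the remaining segments are exactly optimal. For $k=6$ one segment remains.

We build on the conditional copies of \cite{ZY,TianDK}, and on Mohajer's idea of placing such copies at $d-k+1$ helpers \cite{Mohajer}. The two main new tools are an iterative conditioning procedure (Lemma~\ref{lem:iter}) and an inequality along a path of repair messages (Lemma~\ref{lem:path}).

\section{The Exact-Repair Framework}

Write $[s]=\{1,\ldots,s\}$. The file $F$ is uniform on a finite set, and $H(F)=M$. Any $d+1$ nodes of a code form a code by themselves, so for outer bounds we take $n=d+1$. Node $i$ stores a function $W_i$ of $F$, and sends a function $S_{i,j}$ of $W_i$ to repair node $j$. The requirements are
\begin{gather*}
H(F|W_{\mathcal K})=0\quad\text{whenever }|\mathcal K|=k,\\
H(W_j|(S_{i,j})_{i\ne j})=0,\quad H(W_i)\le\alpha,\quad H(S_{i,j})\le\beta.
\end{gather*}
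The rate region is the closure of the set of feasible pairs $(\alpha/M,\beta/M)$. We use the coordinates
\begin{equation}
r=d-k+1,\qquad \delta=\alpha-r\beta,\qquad \rho=k\alpha-M,
\end{equation}
and call $\rho$ the \emph{redundancy}. The cut-set bound \cite{Dimakis} implies
\begin{equation}
\rho\ge0,\qquad \rho\ge\delta,\qquad M\le\Big(kd-\tbinom k2\Big)\beta. \label{eq:cut}
\end{equation}

As in \cite{Tian433}, we run $n!$ independent copies of the code, one for each relabeling of the nodes. This multiplies $\alpha$, $\beta$ and $M$ by the same factor. Each permutation $\pi$ of $[n]$ then acts on the file by permuting the copies. The action preserves the law of $F$, and carries $W_i$ to $W_{\pi(i)}$ and $S_{i,j}$ to $S_{\pi(i),\pi(j)}$, up to renaming their values. We assume this symmetry throughout.

An \emph{auxiliary variable} is the output of a finite channel with input $F$, so permutations act on auxiliary variables too. It is \emph{local at node $i$} if the channel depends on $F$ only through $W_i$. The \emph{local copy} of $G$ at node $i$ is the output of the channel $p_{G|W_i}$ applied to $W_i$. It has the same joint law with $W_i$ as $G$ has.

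Suppose that each $G_i$ is local at node $i$, and that given $F$ they are independent of one another and of $Z$. Then, as in \cite{TianDK},
\begin{align}
I(F;(G_i)_i|Z)&\le\sum_i\big[H(G_i)-H(G_i|W_i)\big]\notag\\
&=\sum_iI(W_i;G_i). \label{eq:copy}
\end{align}
Local variables at different nodes will always be drawn in this independent way.

\section{The Proposed Approach}

In this section, we introduce the single-node optimization problem and prove four lemmas that bound it from below.

\subsection{An Optimization Problem at a Single Helper}

For a node $i$, a set $J$ of other nodes, and a real $\mu\ge0$, define
\begin{align*}
\varphi_\mu(G;i,J)&=\sum_{j\in J}I(G;S_{i,j})-\mu I(G;W_i),\\
\Psi_\mu(s)&=\sup_G\varphi_\mu(G;i,J),\qquad |J|=s.
\end{align*}
By symmetry the supremum depends only on $s$. We write $\Psi_\mu(<s)=\sum_{i=0}^{s-1}\Psi_\mu(i)$. Clearly
\begin{equation}
\Psi_\mu(s)\ge0,\quad \Psi_0(s)\le s\beta,\quad \Psi_\mu(s)=0\text{ if }s\le\mu. \label{eq:basic}
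\end{equation}

For intuition, let the node store independent bits, and let each message be a subset of them. A bit that is sent to $y$ nodes of $J$ then contributes $(y-\mu)^+$ to $\Psi_\mu(s)$. Functionals of this form appear in entropic Brascamp--Lieb inequalities \cite{CCE} and in the matroid union formula \cite{Oxley}.

Fix $s\le k$, and for $j\in[s]$ let $U_j=(S_{i,j})_{i\in[s]\setminus\{j\}}$. For an auxiliary variable $Z$, put
\begin{equation*}
N=\sum_{j=1}^sI(W_j;U_j,Z),\quad
R=\sum_{i=1}^sH(W_i)-H(W_{[s]}|Z).
\end{equation*}
The lemmas below bound $\Psi$ in terms of $N$ and $R$. The following one closes the recursion, by using the $r$ nodes of $P=\{k+1,\ldots,n\}$.

\begin{lemma}\label{lem:feed}
Let $\mu\ge1$, let $G_p$ be local at $p$ for each $p\in P$, and let $Z=(W_{s+1},\ldots,W_k,(G_p)_{p\in P})$. Then
\begin{equation}
N-\mu R\ge s\delta-\mu\rho+\sum_{p\in P}\varphi_\mu(G_p;p,[s]). \label{eq:feed}
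\end{equation}
Consequently $\sup_Z(N-\mu R)\ge s\delta-\mu\rho+r\Psi_\mu(s)$.
\end{lemma}

\begin{proof}
Let $\alpha'=H(W_i)$ and $\beta'=H(S_{i,j})$. Repair of node $j$ gives $H(W_j|U_j,Z)\le\sum_pH(S_{p,j}|G_p)$, so
\[
N\ge s\alpha'-rs\beta'+\sum_{p\in P}\sum_{j=1}^sI(G_p;S_{p,j}).
\]
Reconstruction gives $H(W_{[s]}|Z)=M-I(F;Z)$. By \eqref{eq:copy},
\[
R\le k\alpha'-M+\sum_{p\in P}I(G_p;W_p).
\]
Combine the two bounds. Since $s\le\mu k$, we may replace $\alpha'$ and $\beta'$ by the larger values $\alpha$ and $\beta$.
\end{proof}

\subsection{Repair in a Fixed Order}

The next lemma is an entropic counterpart of the ordered repair inequality for linear codes in \cite{TianLin}. Its proof combines Duursma's ordered repair bound \cite{Duursma} with local copies, in the manner of \cite{TianDK}.

\begin{lemma}\label{lem:order}
For every $Z$ and every $u\ge1$,
\[
\Psi_{u-1}(<s)\ge\Psi_u(<s)+N-uR.
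\]
\end{lemma}

\begin{proof}
For $i\in[s]$, let $G_i$ be local at $i$, and put $Y_i=(W_{[i-1]},G_1,\ldots,G_s,Z)$. By the chain rule and \eqref{eq:copy},
\begin{equation}
\sum_iI(W_i;Y_i)\le R+\sum_iI(W_i;G_i). \label{eq:size}
\end{equation}
The variable $Y_j$ and the messages $(S_{i,j})_{j<i\le s}$ together determine $(U_j,Z)$. Hence
\begin{align*}
H(W_j|Y_j)&-H(W_j|U_j,Z)\le I(W_j;(S_{i,j})_{j<i\le s}|Y_j)\\
&\le\sum_{j<i\le s}\big[H(S_{i,j}|G_i)-H(S_{i,j}|Y_i)\big].
\end{align*}
For the last step, expand in increasing $i$, and note that $Y_i$ determines $Y_j$, $W_j$ and the earlier messages. Summing over $j$ gives
\[
\sum_{j<i}I(S_{i,j};Y_i)+\sum_iI(W_i;Y_i)\ge N+\sum_{j<i}I(S_{i,j};G_i).
\]
Subtracting $u$ times \eqref{eq:size}, we get
\[
\sum_i\varphi_{u-1}(Y_i;i,[i-1])\ge\sum_i\varphi_u(G_i;i,[i-1])+N-uR.
\]
Take the supremum over the $G_i$. Requiring them to be local loses nothing, because a local copy has the same value of $\varphi_u$.
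\end{proof}

Lemma~\ref{lem:order} controls a sum over all set sizes below $s$. The recursion also needs the last term of this sum separately. At $\mu=1$ it can be extracted directly.

\begin{lemma}\label{lem:one}
For every $Z$,
\[
s\Psi_1(s-1)\ge2\Psi_2(<s)+3(N-2R).
\]
\end{lemma}

\begin{proof}
If $X_1,\ldots,X_l$ are functions of $W_i$, conditional subadditivity gives
\begin{equation}
\sum_jI(G;X_j)-I(G;W_i)\le\sum_jH(X_j)-H(X_{[l]}), \label{eq:tc}
\end{equation}
with equality at $G=X_{[l]}$. This evaluates $\Psi_1$. Put $S_i^-=(S_{i,j})_{j<i}$ and $S_i^+=(S_{i,j})_{i<j\le s}$. Then
\begin{equation}
\Psi_1(s-1)=\Psi_1(i-1)+\Psi_1(s-i)+I(S_i^-;S_i^+). \label{eq:split}
\end{equation}
Let $V_i=(U_i,Z)$. By \eqref{eq:tc} with $l=2$,
\begin{align*}
I(S_i^-;S_i^+)\ge I(W_i;V_i)&-I(W_i;V_i|S_i^-)\\
&-I(W_i;V_i|S_i^+).
\end{align*}
Now reveal $S_1^-,\ldots,S_s^-$, and then $W_1,\ldots,W_s$ in order. When $W_i$ is revealed, $U_i$ is already known. Therefore
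\[
H(W_{[s]}|Z)\le\sum_i\big[H(S_i^-)+H(W_i|S_i^-,V_i)\big],
\]
which says that $\sum_iI(W_i;V_i|S_i^-)\le R$. The reverse order gives the same bound for $S_i^+$. Summing \eqref{eq:split} over $i$ thus yields
\[
s\Psi_1(s-1)\ge2\Psi_1(<s)+N-2R.
\]
Apply Lemma~\ref{lem:order} with $u=2$.
\end{proof}

\subsection{An Iterative Conditioning Procedure}

For larger $\mu$ we have no formula for an optimal $G$, so we build a good one step by step. We repeatedly reveal whatever some helper reuses more often than a threshold, and we slowly lower the threshold. The result resembles the Caro--Wei form of Tur\'an's theorem \cite{AlonSpencer}, with $N$ in the role of the number of vertices and $R$ in that of the independence number.

\begin{lemma}\label{lem:iter}
For every $Z$ and all reals $1\le y\le x$,
\[
s\Psi_{y-1}(s-1)\ge(2x-y)N-x^2R.
\]
\end{lemma}

\begin{proof}
All node indices range over $[s]$. For an auxiliary variable $Q$ that includes $Z$, and a real $z\ge1$, define
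\begin{align*}
g(Q)&=\sum_iI(Q;W_i),\\
\tau(Q)&=\sum_iH(W_i|Q)-H(W_{[s]}|Q),\\
\nu(Q)&=\sum_j\Big[H(W_j|Q)+\sum_{i\ne j}H(S_{i,j}|Q)\\
&\hspace{3.2cm}-H(W_j,U_j|Q)\Big],\\
\Phi_z(Q)&=\sum_i\varphi_{z-1}(Q;i,[s]\setminus\{i\}),\\
\Lambda_z(Q)&=\Phi_z(Q)+\nu(Q)-z\tau(Q).
\end{align*}
Expanding the last definition gives
\begin{align}
\Lambda_z(Q)={}&\sum_{i\ne j}H(S_{i,j})-(z-1)\sum_iH(W_i)\notag\\
&-\sum_jH(W_j,U_j|Q)+zH(W_{[s]}|Q). \label{eq:Lambda}
\end{align}
Subadditivity gives the three bounds
\begin{equation}
\Lambda_z(Z)\ge N-zR,\quad \tau(Z)\le R,\quad g(Q)+\nu(Q)\ge N. \label{eq:three}
\end{equation}
For the third, note that $\nu(Q)\ge\sum_jI(W_j;U_j|Q)$.

\emph{Step 1: reaching a stable state.} Fix $\eta>0$, and put
\[
\theta_i(Y|Q)=\sum_{j\ne i}I(Y;S_{i,j}|Q)-(z-1)I(Y;W_i|Q).
\]
Call $Q$ \emph{$z$-stable} if $\theta_i(Y|Q)\le\eta$ for every $i$ and every finite random variable $Y$ jointly distributed with $(F,Q)$.

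Suppose that some $i$ and $Y$ violate this condition. Redraw $Y$ from its conditional law given $(W_i,Q)$, which leaves $\theta_i(Y|Q)$ unchanged, and adjoin it to $Q$. Then $H(W_{[s]}|Q)$ drops by exactly $I(Y;W_i|Q)$. The term $H(W_j,U_j|Q)$ drops by at least $I(Y;S_{i,j}|Q)$ if $j\ne i$, and by at least $I(Y;W_i|Q)$ if $j=i$. So $\tau$ does not increase, and by \eqref{eq:Lambda}, $\Lambda_z$ increases by more than $\eta$. Since $\Lambda_z$ is bounded, finitely many such steps lead to a $z$-stable variable.

A $z$-stable $Q$ satisfies
\begin{equation}
\nu(Q)-z\tau(Q)\le\sum_i\theta_i(W_{[i-1]}|Q)\le s\eta. \label{eq:pass}
\end{equation}
Indeed, $\tau(Q)=\sum_iI(W_i;W_{[i-1]}|Q)$. By the chain rule in the same order, the $j$th term of $\nu(Q)$ is at most
\[
I(W_j;W_{[j-1]}|Q)+\sum_{i\ne j}I(S_{i,j};W_{[i-1]}|Q).
\]

\emph{Step 2: lowering the threshold.} Take an integer $L\ge1$, and put
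\[
\Delta=\frac{2x-1-y}{L},\quad z_l=2x-1-l\Delta,\quad \omega_l=2x-z_l.
\]
Thus $z_L=y$, $\omega_0=1$, and $1\le\omega_l\le2x$ for $0\le l\le L$. By Step 1, extend $Z$ to a $z_0$-stable $Q_0$, and extend each $Q_{l-1}$ to a $z_l$-stable $Q_l$. A subscript $l$ will denote evaluation at $(z_l,Q_l)$. We have $0\le\tau_l\le R$, the sequence $g_l$ is nondecreasing, and
\begin{align*}
\Lambda_l-\Lambda_{l-1}&\ge\Delta(g_{l-1}+\tau_{l-1}),\\
\Phi_l-\Phi_{l-1}&\le\Delta g_l+s\eta.
\end{align*}
The first line holds because $\Lambda_{z_l}(Q_l)\ge\Lambda_{z_l}(Q_{l-1})$. The second is the stability of $Q_{l-1}$, applied with $Y=Q_l$ at each node.

Consider
\[
T_l=\omega_l\Lambda_l-(\omega_l-1)\Phi_l=\Phi_l+\omega_l(\nu_l-z_l\tau_l).
\]
The two estimates above, followed by \eqref{eq:three}, give
\begin{align*}
T_l-T_{l-1}={}&\omega_l(\Lambda_l-\Lambda_{l-1})-(\omega_l-1)(\Phi_l-\Phi_{l-1})\\
&+\Delta(\nu_{l-1}-z_{l-1}\tau_{l-1})\\
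\ge{}&\Delta\big[g_{l-1}+\nu_{l-1}+(\omega_l-z_{l-1})\tau_{l-1}\big]-\epsilon_l\\
\ge{}&\Delta\big[N-2(z_{l-1}-x)^+R\big]-\epsilon_l,
\end{align*}
where $\epsilon_l=2x\Delta(g_l-g_{l-1})+2xs\eta$. These errors sum to at most $2xs(\Delta\alpha+L\eta)$.

At the two ends, \eqref{eq:three} gives $T_0\ge N-(2x-1)R$, and \eqref{eq:pass} gives $T_L\le s\Psi_{y-1}(s-1)+2xs\eta$. Sum over $l$, let $\eta\to0$, and then let $L\to\infty$. We obtain
\begin{align*}
s\Psi_{y-1}(s-1)\ge{}& N-(2x-1)R\\
&+(2x-1-y)N-(x-1)^2R,
\end{align*}
which is the claim.
\end{proof}

\subsection{Nested Copies and a Path of Repair Messages}

When $s=u+2$, a sharp recursion can be obtained from explicit auxiliary variables. In the next lemma, $\ell_u$ and $a_u$ take the places of $\Psi_u(s)$ and $\Psi_u(<s)$.

\begin{lemma}\label{lem:path}
Let $k\ge4$. There are reals $a_u,\ell_u$, $0\le u\le k-2$, with $a_{k-2}=\ell_{k-2}=0$ and $\ell_0\le2\beta$, such that for $1\le u\le k-2$ and $s=u+2$,
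\begin{align*}
a_{u-1}+\ell_{u-1}&\ge a_u+(r\ell_u+s\delta-u\rho),\\
s\,\ell_{u-1}&\ge2a_u+(u+1)(r\ell_u+s\delta-u\rho).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: the auxiliary variables.} For $p\in P$, let $\pi_p$ be the permutation with $\pi_p(1)=p$, $\pi_p(i)=i-1$ for $2\le i\le k$, and $\pi_p(p)=k$, which fixes all other nodes. Let $G_p^k$ be constant. For $s=k-1,\ldots,3$, form
\[
Y^{s+1}=(W_2,\ldots,W_k,(G^{s+1}_p)_{p\in P}),
\]
take its local copy at node $1$, and apply $\pi_p$ to that copy. This defines a variable $G_p^s$ that is local at $p$. Put
\[
Z_s=(W_{s+1},\ldots,W_k,(G_p^s)_{p\in P}).
\]

Two properties follow by downward induction on $s$. First, $G_p^{s+1}$ can be realized as a function of $G_p^s$. This is trivial for $s=k-1$. For smaller $s$, the variable $Y^{s+2}$ is a function of $Y^{s+1}$, and we apply the same function to the copy. Hence
\begin{equation}
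Z_s\text{ determines }(W_{s+1},Z_{s+1}). \label{eq:nest}
\end{equation}

Second, the channel $G_p^s$ is invariant, up to renaming its outputs, under permutations of $[s]$. Indeed, $Y^{s+1}$ and its local copy at node $1$ are invariant under permutations of $\{2,\ldots,s+1\}$, and $\pi_p$ maps this set onto $[s]$.

It follows that, for distinct $i,j\in[s]$, the quantities
\begin{align*}
D_s&=I(W_i;W_{[s]\setminus\{i\}},Z_s),\\
E_s&=I(S_{i,j};W_{[s]\setminus\{i\}},Z_s),\\
C_s&=I(W_j;U_j,Z_s)\le D_s
\end{align*}
do not depend on $i$ and $j$. Let $N_s=sC_s$ and $R_s$ be the values of $N$ and $R$ for $Z_s$. For $3\le s\le k$, define
\[
\ell_{s-3}=(s-1)E_s-(s-3)D_s.
\]
Then $\ell_0=2E_3\le2\beta$. By construction, $\varphi_{s-2}(G_p^s;p,[s])=\ell_{s-2}$, also for $s=k$. So Lemma~\ref{lem:feed} gives
\begin{equation}
N_s-uR_s\ge r\ell_u+s\delta-u\rho,\qquad u=s-2. \label{eq:feed2}
\end{equation}

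\emph{Step 2: the cost of coarsening.} Fix $s$, and omit it from the subscripts. A \emph{state} is a tuple $X=(X_1,\ldots,X_s)$ in which $X_i$ is a function of $W_i$. Let
\[
f(X)=\sum_iH(X_i)-H(X|Z_s)\ge0.
\]
The full state $(W_1,\ldots,W_s)$ has value $R$. Replacing $X_i$ by a function $X_i'$ of it lowers $f$ by
\[
I(X_i;(X_j)_{j\ne i},Z_s|X_i').
\]
We call this the \emph{cost} of the replacement. It does not increase when the other coordinates are made coarser. At the full state, erasing $W_i$ costs $D$, and replacing it by $S_{i,j}$ costs $D-E$.

Put $\kappa=R-C-(D-E)$. For distinct $i,j,l\in[s]$ we have the following two facts.
\begin{itemize}
\item[(a)] If coordinate $j$ is erased and $X_l=S_{l,j}$, then $f(X)\le\kappa$. To see this, start at the full state. Replacing $W_l$ costs $D-E$, and erasing $W_j$ then costs at least $C$. Further coarsening only lowers $f$.
\item[(b)] If coordinate $i$ is erased, replacing $W_l$ by $S_{l,j}$ costs at most $\kappa$. To see this, start at the full state, and replace $W_i$ by $S_{i,j}$ and then $W_l$ by $S_{l,j}$. Erasing $W_j$ would still cost at least $C$, so $f\ge C$ at this point. The second replacement thus cost at most $\kappa$, and it costs no more at coarser states.
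\end{itemize}

\emph{Step 3: the path.} For $1\le i\le s$, let
\[
X^i=(W_1,S_{2,1},\ldots,S_{i,i-1},W_{i+1},\ldots,W_s),
\]
and let $\bar X^i$ be $X^i$ with coordinate $i$ erased. For $i\ge2$, erase that coordinate first and then apply (b) $i-2$ times. This gives
\begin{equation}
f(\bar X^i)\ge R-D-(i-2)\kappa. \label{eq:bar}
\end{equation}
For $2\le i<s$, the replacement leading from $X^i$ to $X^{i+1}$ costs at least as much as it does at $\bar X^i$. By (a) and \eqref{eq:bar}, this is at least $R-D-(i-1)\kappa$. For $i=1$ the cost is $D-E\ge R-D-\kappa$. Define $a_{s-3}=f(X^s)-\kappa$. Adding the costs yields
\begin{equation}
a_{s-3}\le R-(s-1)(R-D)+\tbinom{s-1}2\kappa. \label{eq:aup}
\end{equation}

Next we claim that
\begin{equation}
f(X^s)-f(\bar X^s)\ge a_{s-2}. \label{eq:link}
\end{equation}
This is trivial for $s=k$. For $s<k$, take the final path state in the system with $s+1$ nodes, whose value is $a_{s-2}+\kappa_{s+1}$. By (a), erasing its coordinate $s$ leaves a value of at most $\kappa_{s+1}$. Therefore
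\[
a_{s-2}\le I(S_{s,s-1};X^s_1,\ldots,X^s_{s-1},S_{s+1,s},Z_{s+1}),
\]
and \eqref{eq:nest} proves the claim. By \eqref{eq:bar} and \eqref{eq:link},
\begin{equation}
a_{s-3}\ge a_{s-2}+R-D-(s-1)\kappa. \label{eq:alow}
\end{equation}

Finally, the definitions give $\ell_{s-3}=(s-1)(\kappa-R+C)+2D$. Add this to \eqref{eq:alow}, and use $D\ge C$, to get
\[
a_{s-3}+\ell_{s-3}\ge a_{s-2}+N-(s-2)R.
\]
Comparing \eqref{eq:aup} with \eqref{eq:alow} gives $\binom s2\kappa\ge a_{s-2}+(s-1)R-sD$. This is equivalent to
\[
s\,\ell_{s-3}\ge2a_{s-2}+(s-1)\big(N-(s-2)R\big).
\]
The lemma now follows from \eqref{eq:feed2}.
\end{proof}

\section{An Application: The Storage-Repair Tradeoff of Arbitrary Codes}

In this section, we combine the preceding inequalities and compare the resulting outer bounds with cascade codes.

\subsection{Potentially Optimal Codes: Cascade Codes}

For every $n>d\ge k$ and $1\le m\le k$, the cascade code of mode $m$ achieves \cite[Theorem 1]{cascade}
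\begin{gather*}
\alpha_m=\sum_{i=0}^m\tbinom ki(r-1)^{m-i},\quad
\beta_m=\sum_{i=1}^m\tbinom{k-1}{i-1}(r-1)^{m-i},\\
M_m=k\alpha_m-\tbinom k{m+1},
\end{gather*}
where $0^0=1$. By Pascal's identity,
\begin{equation}
\delta_m=\tbinom{k-1}m,\quad \rho_m=\tbinom k{m+1},\quad k\delta_m=(m+1)\rho_m. \label{eq:cas}
\end{equation}

\emph{Segment $m$} joins modes $m$ and $m+1$. We call it optimal if every code satisfies the linear upper bound on $M$ that is tight at these two modes. We call mode $m$ optimal if no code with budgets $(\alpha_m,\beta_m)$, in any unit, stores more than $M_m$. The region achieved by space sharing among cascade codes is described by \eqref{eq:cut} and the $k-1$ segment inequalities \cite[Theorem 1]{TianLin}. The inequality for segment $k-1$ is $\rho\ge\delta$.

Following the principle of \cite{ChenTian}, we combine only inequalities that are tight for the candidate codes. Fix $2\le t\le k-1$, and put
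\[
c=k-t,\qquad b_u=(u+c)\delta-u\rho.
\]
Consider the following system in the unknowns $a_u,\ell_u$, $1\le u\le t$, where $a_t,\ell_t\ge0$:
\begin{align}
\tbinom{c+1}2\beta&\ge a_1+r\ell_1+b_1, \label{eq:E0}\\
a_{u-1}+\ell_{u-1}&\ge a_u+r\ell_u+b_u, \label{eq:E1}\\
(u+c)\ell_{u-1}&\ge2a_u+(u+1)(r\ell_u+b_u). \label{eq:E2}
\end{align}
The last two lines are imposed for $2\le u\le t$. For linear codes, an analogous system follows from the ordered repair and deletion inequalities of \cite{TianLin}.

\begin{lemma}\label{lem:elim}
If \eqref{eq:E0}--\eqref{eq:E2} has a solution, then $(\alpha,\beta,M)$ satisfies the inequality for segment $t-1$.
\end{lemma}

\begin{proof}
Put $\sigma_1=\lambda_1=1$, and for $u\ge2$ put
\begin{gather*}
\gamma_u=\frac{r\lambda_{u-1}-\sigma_{u-1}}{u+c},\\
\sigma_u=\sigma_{u-1}+2\gamma_u,\qquad \lambda_u=\sigma_{u-1}+(u+1)\gamma_u.
\end{gather*}
By induction, $\gamma_u\ge0$ and $\lambda_u\ge\sigma_u\ge1$. Adding $\sigma_{u-1}$ times \eqref{eq:E1} to $\gamma_u$ times \eqref{eq:E2} gives
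\[
\sigma_{u-1}a_{u-1}+r\lambda_{u-1}\ell_{u-1}\ge\sigma_ua_u+r\lambda_u\ell_u+\lambda_ub_u.
\]
Together with \eqref{eq:E0}, these inequalities telescope to
\begin{equation}
\tbinom{c+1}2\beta\ge\sum_{u=1}^t\lambda_u\big((u+c)\delta-u\rho\big). \label{eq:facet}
\end{equation}
This is a linear upper bound on $M$. To show that it is tight at the modes $m\in\{t-1,t\}$, we exhibit a solution in which every inequality is an equality and $a_t=\ell_t=0$.

For $I\subseteq[k]$, let $v(I)=(r-1)^{m-|I|}$ if $|I|\le m$, and $v(I)=0$ otherwise. Define
\begin{align*}
w(I)&=rv(I)+\mathbf 1\{|I|=m+1\},\\
\psi_u(s)&=\sum_Iv(I)\big(|I\cap[s]|-u\big)^+.
\end{align*}
Take $a_u=\psi_u(<u+c)$ and $\ell_u=\psi_u(u+c)$. Note that $\psi_t=0$ and $\psi_0(s)=s\beta_m$.

For $i\in I$ we have $v(I)+v(I\setminus\{i\})=w(I)$. Hence, for $J\subseteq[k]\setminus\{i\}$,
\[
\psi_u(|J|)=\sum_{I\ni i}w(I)\big(|I\cap J|-u\big)^+.
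\]
Let $1\le u\le t$, $s=u+c$, and $e_I=(|I\cap[s]|-u)^+$. Sum the last identity over $i\in[s]$, with $J=[i-1]$ or with $J=[s]\setminus\{i\}$. This gives
\begin{align*}
\psi_u(<s)&=\sum_Iw(I)\tbinom{e_I}2,\\
\psi_{u-1}(<s)&=\sum_Iw(I)\big[\tbinom{e_I}2+e_I\big],\\
s\psi_{u-1}(s-1)&=\sum_Iw(I)\big[2\tbinom{e_I}2+(u+1)e_I\big].
\end{align*}
Since $m+1\ge t$, every set of size $m+1$ meets $[s]$ in at least $u$ elements. So by \eqref{eq:cas},
\[
\sum_Iw(I)e_I=r\psi_u(s)+s\delta_m-u\rho_m=r\ell_u+b_u.
\]
Thus \eqref{eq:E0}--\eqref{eq:E2} hold with equality, and so does \eqref{eq:facet}.
\end{proof}

\subsection{Three Optimal Segments and the $k=5$ Case}

\begin{theorem}\label{thm:exact}
Let $n>d\ge k\ge5$. Among all exact-repair codes, linear or not, segments $1$, $k-3$ and $k-2$ are optimal, and so is mode $3$.
\end{theorem}

\begin{proof}
For any $t$, set $a_u=\Psi_u(<u+c)$ and $\ell_u=\Psi_u(u+c)$. Lemmas~\ref{lem:feed} and~\ref{lem:order} with $s=u+c$ give \eqref{eq:E1}. With $u=1$ and \eqref{eq:basic}, they also give \eqref{eq:E0}.

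\emph{Segment $k-2$.} Here $c=1$, so $a_u=0$ by \eqref{eq:basic}. Then \eqref{eq:E2} is a multiple of \eqref{eq:E1}, and Lemma~\ref{lem:elim} applies.

\emph{Segment $1$.} Here $t=2$. The only instance of \eqref{eq:E2} follows from Lemmas~\ref{lem:feed} and~\ref{lem:one}.

\emph{Segment $k-3$.} Here $c=2$, and we use the numbers from Lemma~\ref{lem:path} instead. They satisfy \eqref{eq:E1} and \eqref{eq:E2}. The second inequality of that lemma at $u=1$, together with $\ell_0\le2\beta$, gives \eqref{eq:E0}.

\emph{Mode $3$.} Take $t=3$ with the first choice of $a_u,\ell_u$ for $u\le2$, and set $a_3=\ell_3=0$. Then \eqref{eq:E0} and \eqref{eq:E1} still hold, and Lemmas~\ref{lem:feed} and~\ref{lem:one} give \eqref{eq:E2} for $u=2$. The missing inequality is $k\ell_2\ge4(k\delta-3\rho)$. In its place, Lemmas~\ref{lem:feed} and~\ref{lem:iter} with $(s,y,x)=(k,3,4)$ give
\[
k\ell_2\ge5k\delta-16\rho.
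\]
The two right-hand sides agree at mode $3$, where $k\delta=4\rho$. The combination in Lemma~\ref{lem:elim} therefore yields a linear upper bound on $M$ that is tight at mode $3$.
\end{proof}

Written out, the inequalities for segments $1$ and $k-2$ are
\begin{align*}
\tbinom{k-1}2\beta&\ge(k-1)\delta-\rho+\Big(1+\frac{3(r-1)}k\Big)(k\delta-2\rho),\\
\beta&\ge\sum_{u=1}^{k-1}r^{u-1}\big((u+1)\delta-u\rho\big).
\end{align*}

\begin{corollary}
For $k=5$ and all $n>d\ge5$, the rate region is that of cascade codes. It is given by \eqref{eq:cut} and
\begin{align*}
10\beta&\ge5(r+2)\delta-(2r+3)\rho,\\
10\beta&\ge5(2r^2+3r+3)\delta-2(3r^2+4r+3)\rho,\\
\beta&\ge(5r^3+4r^2+3r+2)\delta\\
&\qquad-(4r^3+3r^2+2r+1)\rho.
\end{align*}
For $k\le7$ and all $n>d\ge k$, every mode is optimal.
\end{corollary}

\begin{proof}
The three inequalities are \eqref{eq:facet} for $k=5$ and $t=2,3,4$. For $k\ge5$, Theorem~\ref{thm:exact} and \eqref{eq:cut} show that modes $1,2,3$ and $k-3,\ldots,k$ are optimal. These are all the modes when $k\le7$. For $k\le4$ the conjecture is already known \cite{Sasidharan,Mohajer}.
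\end{proof}

\subsection{The New Outer Bound for General Parameters}

Lemma~\ref{lem:iter} holds at every order, so it can be applied repeatedly anywhere on the tradeoff.

\begin{theorem}\label{thm:general}
Suppose that an $(n,k,d)$ exact-repair code satisfies $k\delta\ge X\rho$ for some real $X$ with $1<X\le k$. Put $q_l=r(X-l)/(k-l)$. Then, for every integer $J$ with $1\le J<X$,
\begin{equation}
\alpha\ge\delta\big(1+q_J+q_Jq_{J-1}+\cdots+q_Jq_{J-1}\cdots q_1\big). \label{eq:suffix}
\end{equation}
\end{theorem}

\begin{proof}
Note that $\delta\ge0$ by \eqref{eq:cut}. Put $g_{-1}=0$ and $g_j=\delta+q_jg_{j-1}$, so that $g_J$ is the right-hand side of \eqref{eq:suffix}. We show by induction that, for $-1\le j<J$ and all $\mu\ge0$,
\begin{equation}
\Psi_\mu(k-1-j)\ge g_j(X-1-j-\mu). \label{eq:ind}
\end{equation}
For $j=-1$ this is \eqref{eq:basic}.

For $j\ge0$, let $s=k-j$, $x=X-j$ and $y=\mu+1$. We may assume $y\le x$, since otherwise the right-hand side of \eqref{eq:ind} is nonpositive. Let $\mu'=x^2/(2x-y)\ge1$. Because $X\le k$, we have $\rho\le k\delta/X\le s\delta/x$. Lemmas~\ref{lem:feed} and~\ref{lem:iter} and the induction hypothesis give
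\begin{align*}
s\Psi_\mu(s-1)&\ge(2x-y)\big[s\delta-\mu'\rho+r\Psi_{\mu'}(s)\big]\\
&\ge(2x-y)(x-\mu')\big(s\delta/x+rg_{j-1}\big)\\
&=(x-y)\,s\,g_j.
\end{align*}
The last step uses $(2x-y)(x-\mu')=x(x-y)$. This proves \eqref{eq:ind}.

At $j=J-1$ and $\mu=0$, we get $(k-J)\beta\ge(X-J)g_{J-1}$. Hence $\alpha=\delta+r\beta\ge g_J$.
\end{proof}

Cascade codes obey a very similar formula. For fixed $r$, the value of $\beta_m$ equals that of $\alpha_{m-1}$ with $k$ replaced by $k-1$. Iterating $\alpha_m=\delta_m+r\beta_m$ therefore gives, for $m<k$,
\begin{equation}
\alpha_m=\delta_m\big(1+p_1+p_1p_2+\cdots+p_1\cdots p_m\big), \label{eq:prefix}
\end{equation}
where $p_l=r(m+1-l)/(k-l)$. These are the numbers $q_l$ for $X=m+1$, multiplied from the other end. A small increase in $X$ makes up for the difference.

Let $h_m$ be the least positive integer $h$ with $(1+h/m)^h>m+1$. Since $(1+h/m)^h\ge2^{h^2/m}$ for $h\le m$, we have $h_m=O(\sqrt{m\log m})$.

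\begin{corollary}\label{cor:asym}
Let $n>d\ge k$ and $2\le m\le k-1$, and suppose that
\[
\beta_{m-1}/\alpha_{m-1}\le\beta/\alpha\le\beta_m/\alpha_m.
\]
For these budgets, let $\rho^*$ be the least redundancy in the rate region of all codes, and let $\rho_{\rm cas}$ be the redundancy obtained by space sharing between modes $m-1$ and $m$. Then
\[
\frac{k\delta}{m+1+2h_m}\le\rho^*\le\rho_{\rm cas}\le\frac{k\delta}m.
\]
In particular, $\rho_{\rm cas}/\rho^*=1+O(\sqrt{\log m/m})$, uniformly in $(n,k,d)$.
\end{corollary}

\begin{proof}
Both modes satisfy $\rho\le k\delta/m$ by \eqref{eq:cas}, which gives the last inequality.

For the first, consider any code with $\beta/\alpha\le\beta_m/\alpha_m$. Then $\delta>0$ and $\alpha/\delta\le\alpha_m/\delta_m$. Write $h=h_m$ and $X=m+1+2h$, and suppose that $k\delta>X\rho$. Then $X<k$ by \eqref{eq:cut}, so Theorem~\ref{thm:general} applies.

Put $\vartheta=1+h/m$. For $1\le l\le h+m$, let $l'=\max(l-h,1)$. Then $X-l\ge m+1-l'+h\ge\vartheta(m+1-l')$ and $0<k-l\le k-l'$. Hence
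\[
q_l\ge\vartheta p_{l'}.
\]
Also, $p_1\ge\cdots\ge p_m$.

If $p_1\ge1$, let $i\le m$ be the last index with $p_i\ge1$. Then $p_1\cdots p_i$ is the largest of the $m+1$ terms in \eqref{eq:prefix}. Taking $J=h+i$ in \eqref{eq:suffix}, we find
\begin{align*}
\alpha/\delta\ge q_1\cdots q_J&\ge\vartheta^hp_1\cdots p_i\\
&>(m+1)p_1\cdots p_i\ge\alpha_m/\delta_m.
\end{align*}
If $p_1<1$, take $J=h$. Then
\[
\frac\alpha\delta\ge\sum_{i=0}^h(\vartheta p_1)^i>\sum_{i=0}^{h-1}p_1^i+(m+1)p_1^h\ge\sum_{i=0}^mp_1^i\ge\frac{\alpha_m}{\delta_m}.
\]
Both cases are contradictory, so $\rho\ge k\delta/X$. The bound passes to the closed region, because the storage budgets of approximating codes can be enlarged by a vanishing amount to keep $\beta/\alpha\le\beta_m/\alpha_m$.
\end{proof}

For comparison, when $r\beta\le\alpha\le(r+1)\beta$ the cut-set bound gives only $\rho\ge\delta$. Corollary~\ref{cor:asym} shows that for large $m$ the true value is $(1+o(1))k\delta/m$.

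\section{Conclusion}

We derived outer bounds for arbitrary exact-repair codes by measuring the reuse of data at a single helper. They determine the tradeoff for $k=5$ and three new segments for every $d\ge k\ge5$. They also show that nonlinear codes can reduce the redundancy of cascade codes by at most a fraction that vanishes as the mode grows.

The full conjecture would follow from the single family of inequalities
\[
s\Psi_{u-1}(s-1)\ge2\Psi_u(<s)+(u+1)(N-uR),
\]
since these imply \eqref{eq:E2}. Lemma~\ref{lem:one} is the case $u=2$, and Lemma~\ref{lem:path} is a substitute for the case $s=u+2$. For every $u$, Lemma~\ref{lem:iter} with $x=y=u$ gives the weaker bound $u(N-uR)$. We do not know whether the stronger form holds in general. The smallest case not covered here is segment $2$ for $d>k=6$.

\end{document}
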